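# Network-GIANT: Global convergence with sharp step-sizes and a critical condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Network-GIANT, the fully distributed Newton-type method of Maritan, Sharma, Schenato and Dey, on arbitrary smooth and strongly convex costs with condition number $\kappa$. For lazy mixing matrices with spectral gap $\gamma$, we prove global exponential convergence for every step-size below $\gamma/(4\kappa)$. A suitable step-size in this range needs $O(\kappa^2/\gamma)$ iterations per digit of accuracy. Both orders are tight, whereas the best explicit guarantee so far gives $\kappa^{9/2}/\gamma^2$ iterations. We also locate exactly the point at which the network starts to limit the step-size. Below an explicit constant $\kappa^\star\approx12.67$, a single step-size gives global convergence on all lazy networks. Above it, the algorithm can cycle with a step-size of order $\gamma/\kappa$. For $\kappa\le3$ the step-size limit is exactly $2/\kappa$, as for the centralized Newton method. Mixing matrices with negative eigenvalues are also treated.

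## I. Introduction

In networked learning, agents that keep their data private train a common model by exchanging messages with their neighbors. Curvature information can speed up the training, but Hessian matrices are too large to transmit. Network-GIANT [1], a serverless version of GIANT [2], lets each agent apply its own inverse Hessian to a running estimate of the global gradient. Its only tuning parameter is a step-size $\epsilon$. We ask how large $\epsilon$ can be, and how fast the method then converges from an arbitrary starting point.

**Related Work:** The main theorem of [1] gives semi-global exponential convergence for sufficiently small $\epsilon$, without quantifying the step-size or the rate. The closest work to ours is by Das, Schenato and Dey [3], who analyze the variant in which mixing precedes the local update. With $\bar p$ the second largest eigenvalue modulus of the mixing matrix, they prove global linear convergence for

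$$\epsilon<\frac{(1-\bar p)^2}{2(2-\bar p)(\kappa+2\kappa^{7/2})}.\tag{1}$$

In this range their certified rate requires at least order $\kappa^{9/2}/(1-\bar p)^2$ iterations per digit. They obtain a faster asymptotic rate when the Hessians are Lipschitz and their harmonic and arithmetic means are close. Sufficient conditions for linear convergence of gradient tracking with general surrogates are given in [4].

For first-order gradient tracking, worst-case rates are computed in [5] from the modal transfer functions that we also use. The distinct roles of the two ends of the spectrum are studied in [6]. Neither work covers preconditioners that vary across agents and iterations.

Several of our tools are borrowed. Exponentially weighted norms were applied to gradient tracking in [7]. Multiplier inequalities and the continuation argument come from robust control [8], [9], and were brought to optimization in [10]. Our multiplier is a discretized Rogers function in the sense of [11]. Counterexamples that cycle on roots of unity, and their dilation, were developed for the heavy-ball method in [12].

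**Main Contributions:** We prove a global step-size bound and a global rate whose orders in both the condition number and the spectral gap are optimal. We obtain an asymptotic rate close to $1-\epsilon$ with no similarity assumption on the Hessians. We then determine the exact condition number $\kappa^\star$ below which the step-size can be chosen independently of the spectral gap. All results concern general non-quadratic costs and the unmodified algorithm of [1].

**Organization:** Section II states the problem and Section III recalls the algorithm. Section IV contains the main theorem and its proof. Section V evaluates the constants, and Section VI concludes.

## II. Problem Formulation

Each of $n\ge2$ agents holds a strongly convex cost $f_i:\mathbb R^d\to\mathbb R$. Together they seek

$$x^\star=\operatorname*{argmin}_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\}.$$

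We translate the coordinates so that $x^\star=0$.

*Notation:* The imaginary unit is $\mathrm j$, the conjugate transpose is $^*$, and $\|\cdot\|$ is the Euclidean norm. Variables without an agent index are stacked vectors in $\mathbb R^{nd}$, on which $n\times n$ matrices act blockwise. The averaging projector is $J=\frac1n\mathbf 1\mathbf 1^T$. For a sequence $a$ we put $(\Delta a)^k=a^{k+1}-a^k$ and $\|a\|^2=\sum_k\|a^k\|^2$. The letter $C$ denotes absolute constants that may change from line to line.

## III. Network-GIANT

The network is described by a symmetric doubly stochastic matrix $P=[p_{il}]$ with eigenvalues $1=p_1>p_2\ge\dots\ge p_n>-1$. Define

$$\gamma=1-\max\{p_2,0\},\qquad \nu=1+\min\{p_n,0\},\qquad \chi=\min\{\gamma,\nu^2\}.$$

We call $P$ *lazy* if $P\succeq0$, in which case $\nu=1$ and $\chi=\gamma$. We call $P$ *transitive* if it is invariant under a group of permutations acting transitively on the agents. Rings, tori and hypercubes with uniform weights are examples.

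Write $y_i^k$ for the gradient tracker denoted $w_i^{k+1}$ in [1]. From arbitrary points $x_i^0$ and $y_i^0=\sum_lp_{il}\nabla f_l(x_l^0)$, Network-GIANT iterates

$$\begin{aligned}x_i^{k+1}&=\sum_lp_{il}\big(x_l^k-\epsilon\nabla^2f_l(x_l^k)^{-1}y_l^k\big),\\ y_i^{k+1}&=\sum_lp_{il}\big(y_l^k+\nabla f_l(x_l^{k+1})-\nabla f_l(x_l^k)\big).\end{aligned}$$

Let $F(x)=\sum_i[f_i(x_i)-f_i(0)-\nabla f_i(0)^Tx_i]$, $g^k=\nabla F(x^k)$ and $H^k=\nabla^2F(x^k)$. Since $\sum_i\nabla f_i(0)=0$, the iterates satisfy

$$x^{k+1}=P(x^k-q^k),\qquad y^{k+1}=P(y^k+\Delta g^k),\qquad H^kq^k=\epsilon y^k,\qquad Jy^k=Jg^k.\tag{2}$$

We measure the error by $E_k=\|x^k\|^2+\|y^k\|^2/L^2$, with $L$ as in Assumption 1 below.

*Remark 1.* Running $K$ consensus rounds in both updates replaces $P$ by $P^K$. Two rounds therefore make any network lazy.

## IV. Convergence Analysis

We use the assumption of [1], without its requirement that the inverse Hessians be differentiable.

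**Assumption 1 (Strong convexity and smoothness).** Each $f_i$ is twice continuously differentiable and $\mu I\preceq\nabla^2f_i\preceq LI$, where $0<\mu<L$. We put $\kappa=L/\mu$.

We first recall a classical inequality.

**Theorem 1 (Zames–Falb inequality [8], [10]).** *Let $\mu I\preceq\nabla^2F\preceq LI$, $F(0)=0$ and $\nabla F(0)=0$. For a square-summable sequence $(x^k)_{k\in\mathbb Z}$, put $a^k=\nabla F(x^k)-\mu x^k$ and $b^k=Lx^k-\nabla F(x^k)$. Then $\sum_k\langle a^k,b^k-b^{k-\tau}\rangle\ge0$ for every $\tau\in\mathbb Z$.*

Indeed, $\Psi=F-\frac\mu2\|\cdot\|^2$ is convex and $(L-\mu)$-smooth. Hence the $k$-th term is at least $V_k-V_{k-\tau}$, where $V_k=(L-\mu)\Psi(x^k)-\frac12\|a^k\|^2$ is summable.

Next we define the critical condition number. For $h=\frac12\ln\kappa$ and $u>0$, let

$$\beta_-(u)=h-\operatorname{arsinh}\frac{u+1/u}{2\sinh h},\qquad \beta_+(u)=-h+\operatorname{arsinh}\frac{2u+3(4u\cosh^4h)^{1/3}}{2\sinh h},$$

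and put $\Gamma(\kappa)=\min_{u>0}(\beta_+(u)-\beta_-(u))$. The function $\Gamma$ is continuous and tends to $+\infty$ as $\kappa\downarrow1$. It is strictly decreasing, because the $h$-derivatives of the two arsinh terms are below $0$ and $1/3$, respectively. Taking $u=1/2$ gives $\Gamma(13)<\ln(12.6/13)<0$. Thus $\Gamma$ has a unique zero $\kappa^\star\in(1,13)$. Numerically, $\kappa^\star\approx12.67$.

The *safe step-size* $\bar\epsilon(\kappa,P)$ is the supremum of the numbers $\epsilon'$ with the following property. For every $\epsilon\in(0,\epsilon')$, every dimension and all costs satisfying Assumption 1, Network-GIANT converges exponentially to $x^\star$ from every initial point.

**Theorem 2 (Global convergence of Network-GIANT).** *There are absolute constants $c_0,C_0>0$ such that the following hold under Assumption 1.*

*(a) Let $0<\epsilon<\chi/(4\kappa)$ and $\eta=2\epsilon(1-4\epsilon\kappa/\chi)$. From every initial point,*

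$$E_k\le C_0\,\kappa\chi^{-2}(1-\eta/\kappa)^kE_0,\qquad \limsup_{k\to\infty}E_k^{1/k}\le1-\eta .$$

*In particular, $\bar\epsilon\ge\chi/(4\kappa)$.*

*(b) If $\kappa<\kappa^\star$, then $\bar\epsilon\ge c_0(\kappa^\star-\kappa)\nu^2$ for every $P$. If $\kappa\le3$ and $P$ is lazy, then $\bar\epsilon=2/\kappa$.*

*(c) Always $\bar\epsilon\le\min\{2,8\nu^2\}/\kappa$. If $\kappa>\kappa^\star$, there is $\gamma_0(\kappa)>0$ such that $\bar\epsilon\le C_0\chi/\kappa$ for every transitive $P$ with $\gamma\le\gamma_0(\kappa)$. For $\kappa\ge13$ one can take $\gamma_0=1$.*

*(d) For every $P$, $\epsilon\in(0,1]$, $\kappa'\in(1,\kappa)$ and $K\in\mathbb N$, some costs and initial point give $E_K=(1-\epsilon/\kappa')^{2K}E_0>0$.*

With $\epsilon=\chi/(8\kappa)$, part (a) gives the factor $1-\chi/(8\kappa^2)$. By (c) and (d), on every transitive network with $\kappa\ge13$, no safe step-size improves the resulting order $\kappa^2/\chi$ of iterations per digit. By (b) and (c), the infimum of $\bar\epsilon$ over lazy networks is positive for $\kappa<\kappa^\star$ and zero for $\kappa>\kappa^\star$.

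For the convergence statements we use a larger class of systems. A *relaxed trajectory* is any solution of (2) with $g^k=\nabla F(x^k)$, where $F$ is as in Theorem 1 and the $H^k$ are arbitrary symmetric matrices with spectrum in $[\mu,L]$.

### Proof of part (a)

The main point is to bound the consensus and tracking errors by the steps $q^k$, rather than by the distance to the solution. Put

$$\bar x=Jx,\qquad \tilde x=x-\bar x,\qquad \bar g=J\nabla F(\bar x),\qquad e=y-\bar g .$$

Let $\Pi_+$ and $\Pi_-$ be the spectral projectors of $P$ for $(0,1)$ and $(-1,0]$.

**Lemma 1 (Network errors).** *Let $1-\chi/10\le\rho\le1$, $\|a\|_K^2=\sum_{k=0}^K\rho^{-2k}\|a^k\|^2$ and $\iota=C\sqrt{E_0}/\chi$. Every relaxed trajectory satisfies, for all $K$,*

$$\|\tilde x\|_K\le\frac{10}{9\chi}\|q\|_K+\iota,\qquad \frac{\|e\|_K}{L}\le\frac{10}{3\chi}\|q\|_K+\iota,$$

$$\|\Pi_-x\|_K+\|\Delta x\|_K\le\frac C\nu\|q\|_K+\iota,\qquad \frac{\|\Pi_-y\|_K}L\le\frac C{\nu^2}\|q\|_K+\iota .$$

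*Proof.* Let $(\mathcal Ga)^k=\sum_{l<k}P^{k-l}a^l$. Then $x^k=P^kx^0-(\mathcal Gq)^k$ and $y^k=P^ky^0+(\mathcal G\Delta g)^k$. On the eigenspace of $p$, the causal filters $\mathcal G$ and $\Delta\mathcal G$ have transfer functions $p/(z-p)$ and $p(z-1)/(z-p)$. For $p=1$ the second is the identity. For $p\ne1$, their gains in $\|\cdot\|_K$ are bounded by their maximum moduli on $|z|=\rho$, which are attained at $z=\pm\rho$. This gives the following bounds.

| | gain of $\mathcal G$ | gain of $\Delta\mathcal G$ |
|---|---|---|
| $0<p<1$ | $10/(9\gamma)$ | $1$ |
| $p\le0$ | $10/(9\nu)$ | $20/(9\nu)$ |

A free response $(P^k-J)a$ has norm at most $C\chi^{-1/2}\|a\|$. Below, it is amplified by at most $C/\nu\le C\chi^{-1/2}$. Such terms are absorbed in $\iota$, and we omit them.

The table gives the bounds on $\tilde x$ and $\Pi_-x$, as well as $\|\Delta x\|_K\le\frac{20}{9\nu}\|q\|_K$. Since $\|\Delta g^k\|\le L\|\Delta x^k\|$, we get

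$$\|\Pi_-e\|_K=\|\Pi_-y\|_K\le\frac{200L}{81\nu^2}\|q\|_K .$$

Now let $v=g-\nabla F(\bar x)$, so that $\|v^k\|\le L\|\tilde x^k\|$ and $Je=Jv$. The identity $(\mathcal G\Delta v)^k=(\Delta\mathcal Gv)^k-P^{k+1}v^0$ shows that, up to a free response,

$$(J+\Pi_+)e=\mathcal G\Pi_+\Delta\nabla F(\bar x)+\Delta\mathcal G(J+\Pi_+)v .$$

Because $\Delta\bar x=-Jq$, each term has norm at most $\frac{10L}{9\chi}\|q\|_K$. Orthogonality and $(20/9)^2+(200/81)^2<(10/3)^2$ finish the proof. ∎

Let $\Phi_k=F(\bar x^k)$ and $\theta=2\epsilon\kappa/\chi<1/2$. Let $\langle\cdot,\cdot\rangle_\circ$ be the inner product defined by $(H^k)^{-1}$. Smoothness gives

$$\Phi_{k+1}\le\Phi_k-\epsilon\langle\bar g^k,y^k\rangle_\circ+\tfrac L2\|q^k\|^2 .$$

Substituting $y=\bar g+e$ and applying Young's inequality yields

$$\langle\bar g,y\rangle_\circ\ge(1-2\theta)\|\bar g\|_\circ^2+\theta\|y\|_\circ^2-\tfrac1{4\theta}\|e\|_\circ^2 .$$

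We also have $\epsilon^2\|y^k\|_\circ^2\ge\mu\|q^k\|^2$ and $\|e^k\|_\circ^2\le\|e^k\|^2/\mu$. By strong convexity,

$$\|\bar g^k\|_\circ^2\ge2\vartheta\,\Phi_k\tag{3}$$

with $\vartheta=1/\kappa$. Therefore, with $\rho^2=1-\vartheta\eta$,

$$\Phi_{k+1}\le\rho^2\Phi_k-\frac{3L}{2\chi}\|q^k\|^2+\frac{\chi}{8L}\|e^k\|^2 .$$

Since $\eta\le\chi/8$, Lemma 1 applies with this $\rho$. It gives $\|e\|_K^2\le L^2\chi^{-2}(\frac{23}2\|q\|_K^2+CE_0)$. Multiplying the last display by $\rho^{-2k}$ and summing, we obtain

$$\rho^{-2K}\Phi_{K+1}+\frac{L}{16\chi}\|q\|_K^2\le\frac{CLE_0}{\chi}.$$

Hence $\|\bar x^k\|^2\le C\kappa\chi^{-1}\rho^{2k}E_0$ and $\|q\|_K^2\le CE_0$. Lemma 1 now bounds $\tilde x^k$ and $e^k$, and $\|y^k\|\le\|e^k\|+L\|\bar x^k\|$. This proves the first estimate.

For the second, let $m^k\in\mathbb R^d$ be the mean of the $x_i^k$. The matrix arithmetic–harmonic mean inequality gives

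$$\|\bar g^k\|_\circ^2\ge n\,\nabla f(m^k)^T\Big(\frac1n\sum_i\nabla^2f_i(x_i^k)\Big)^{-1}\nabla f(m^k).$$

The matrix in parentheses tends to $\nabla^2f(0)$, and $\Phi_k=n(f(m^k)-f(0))$. By Taylor's theorem, (3) holds for any fixed $\vartheta<1$ once $k$ is large. Restarting the argument there and letting $\vartheta\uparrow1$ completes the proof of (a). ∎

### Proof of part (b)

The constant $\kappa^\star$ is the value at which two families of discs touch. Their separation will give convergence, and their contact points will give the cycles in (c). Put

$$Q(u,t)=u\big(2t+\mathrm j(1-t^2)\big),\qquad \delta_\star=\frac{\kappa^\star-1}{\kappa^\star+1}.$$

**Lemma 2 (Critical discs).** *There is a function $\beta(u)=\sigma\ln u+\mathrm{const}$, with $0<\sigma<1$, such that $c=1+\mathrm j\delta_\star\sinh\beta(u)$ and $r=\delta_\star\cosh\beta(u)$ satisfy*

$$|c+Q(u,t)|\ge r+\delta_\star|Q(u,t)|\qquad(u>0,\ t\ge0).\tag{4}$$

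*Moreover, there are $u_\star,t_\star>0$, numbers $a_0,a_1\in\mathbb C$ and weights $\pi_0,\pi_1>0$ with sum one such that, for $Q^{(0)}=Q(u_\star,0)$ and $Q^{(1)}=Q(u_\star,t_\star)$,*

$$|1+a_l/Q^{(l)}|=\delta_\star,\qquad\sum_l\pi_l\operatorname{Im}a_l=0,\qquad\sum_l\pi_l|a_l-1|^2=\delta_\star^2.\tag{5}$$

*Proof.* Take $h=\frac12\ln\kappa^\star$, so that $\delta_\star=\tanh h$. The function $\xi\mapsto\operatorname{arsinh}(e^\xi)$ is convex and increasing, and positive combinations of powers of $u$ are log-convex in $\ln u$. Thus, as functions of $\ln u$, $\beta_+$ is convex and $\beta_-$ is concave.

Since $\Gamma(\kappa^\star)=0$, their graphs touch at some $u_\star$. Let $\beta$ be the common tangent line, so that $\beta_-\le\beta\le\beta_+$. The slope of $\beta_+$ is positive. The slope of $\beta_-$ is less than one, and is positive only for $u<1$. Hence $0<\sigma<1$ and $u_\star<1$.

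Using $|Q|=u(1+t^2)$ and $|c|^2-r^2=1-\delta_\star^2$, direct expansion gives

$$\frac{\cosh^2h}{u}\Big(|c+Q|^2-(r+\delta_\star|Q|)^2\Big)=B_1+t^2B_2,$$

where the last term is zero at $t=0$ and

$$B_1=u+\frac1u+2\sinh h\sinh(\beta-h),\qquad B_2=ut^2+\frac{4\cosh^2h}{t}+2u-2\sinh h\sinh(\beta+h).$$

The inequality $\beta\ge\beta_-$ says that $B_1\ge0$. The first two terms of $B_2$ sum to at least $3(4u\cosh^4h)^{1/3}$, with equality when $ut^3=2\cosh^2h$. So $\beta\le\beta_+$ gives $B_2\ge0$, which proves (4).

Now fix $u=u_\star$ and define $t_\star>1$ by $u_\star t_\star^3=2\cosh^2h$. Then $B_1=B_2=0$. For $l=0,1$, the disc with center $c$ and radius $r$ therefore touches the disc with center $-Q^{(l)}$ and radius $\delta_\star|Q^{(l)}|$. The contact point is

$$a_l=\frac{\delta_\star|Q^{(l)}|\,c-rQ^{(l)}}{r+\delta_\star|Q^{(l)}|}.$$

This gives the first identity in (5).

The sign of $\operatorname{Im}a_l$ is that of $\delta_\star\sinh\beta-s_l\cosh\beta$, where $s_0=1$ and $s_1=(1-t_\star^2)/(1+t_\star^2)<0$. Thus $\operatorname{Im}a_0<0$, and $\operatorname{Im}a_1>0$ if $\beta\ge0$. Suppose instead that $\beta<0$. From $B_1=B_2=0$ we get

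$$4\sinh h\cosh h\sinh\beta=3u_\star t_\star^2+u_\star-1/u_\star .$$

Then $3u_\star^2t_\star^2<1$, that is, $t_\star^4>12\cosh^4h$, and so $s_1<-\delta_\star^2$. Consequently

$$\delta_\star\sinh\beta-s_1\cosh\beta>\delta_\star\sinh(\beta+h)/\cosh h,$$

which is positive because $B_2=0$. So $\operatorname{Im}a_1>0$ in both cases, and we can choose weights satisfying the second identity. The third follows because $|a_l-c|=r$ reads $|a_l-1|^2=\delta_\star^2+2\delta_\star\sinh\beta\operatorname{Im}a_l$. ∎

Multiplying all costs by a constant does not change $x^k$. For the rest of part (b) we thus take $\mu=1-\delta$ and $L=1+\delta$, where $\delta=(\kappa-1)/(\kappa+1)<\delta_\star$. Then $\nabla F-\mathrm{id}$ is $\delta$-Lipschitz, and

$$\|\epsilon y^k-q^k\|\le\delta\|q^k\|.\tag{6}$$

Extend square-summable sequences by zero to $k<0$. For $0<\omega\le\pi$, put $z=e^{\mathrm j\omega}$, $s=1-z^{-1}$ and $\hat a=\sum_ka^kz^{-k}$. Write $\operatorname{av}\phi=\frac1\pi\int_0^\pi\phi\,d\omega$, so that $\operatorname{av}\|\hat a\|^2=\|a\|^2$. For a center $c$ and a radius $r$, define

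$$W=\frac{|s|}{r}\big(\|\hat g-c\hat x\|^2-r^2\|\hat x\|^2\big).$$

**Lemma 3 (Critical multiplier).** *Let $c,r$ be those of Lemma 2 at $u=\omega/\epsilon$. If $x$ is square-summable and $g^k=\nabla F(x^k)$, then $\operatorname{av}W\le C\operatorname{av}\|s\hat x\|^2$.*

*Proof.* Define $a^k,b^k$ as in Theorem 1, with the constants $1\mp\delta_\star$. Expanding gives

$$\delta_\star W=-|s|\operatorname{Re}[N\hat a^*\hat b],\qquad N=\frac{1+\mathrm j\sinh\beta}{\cosh\beta}=\mathrm j+\frac{2}{e^\beta+\mathrm j}.$$

Here $|N|=1$ and $e^\beta=(\omega/\omega_0)^\sigma$ for some $\omega_0>0$.

Since $0<\sigma<1$, the function $\varphi(\zeta)=2/((\zeta/\omega_0)^\sigma+\mathrm j)$ is holomorphic on $\operatorname{Re}\zeta>0$, continuous up to the boundary, and zero at infinity. Its boundary real part $U(\xi)=\operatorname{Re}\varphi(\mathrm j\xi)$ satisfies

$$0\le U(\xi)\le C\min\{|\xi/\omega_0|^\sigma,|\xi/\omega_0|^{-\sigma}\}.$$

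So the measure $dm=U(\xi)\,d\xi/(\pi|\xi|)$ has mass at most $C$. Furthermore,

$$\varphi(\zeta)=\frac1\pi\int_{\mathbb R}\frac{U(\xi)}{\zeta-\mathrm j\xi}\,d\xi ,$$

since both sides have the same real part by Poisson's formula and both vanish as $\zeta\to+\infty$. With $K_\xi(\zeta)=\xi\zeta/(\xi+\zeta)$, define

$$Z(\zeta)=\zeta+\int_{\xi>0}K_\xi(\zeta)\,dm+\int_{\xi<0}K_{|\xi|}(\bar\zeta)\,dm .$$

The integral formula says that $Z(\mathrm j\omega)=\omega N$. For $\xi>0$, $K_\xi$ is 1-Lipschitz on the closed right half-plane. Since $|s-\mathrm j\omega|\le\omega^2/2$ and $|s|\ge2\omega/\pi$, it follows that

$$\big|Z(s)-|s|N\big|\le C|s|^2 .$$

On the other hand,

$$K_\xi(s)=\sum_{\tau\ge1}\frac{\xi^2}{(1+\xi)^{\tau+1}}(1-z^{-\tau}),$$

and $K_\xi(\bar s)$ has the same expansion with $z^\tau$. Theorem 1 and Parseval's identity therefore give $\operatorname{av}\operatorname{Re}[Z(s)\hat a^*\hat b]\ge0$. Hence $\operatorname{av}W\le C\operatorname{av}(\|s\hat a\|\|s\hat b\|)$. The increments of $a$ and $b$ are at most twice those of $x$, so the Cauchy–Schwarz inequality concludes the proof. ∎

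The next lemma lets us work only with trajectories already known to be square-summable.

**Lemma 4 (Continuation).** *Suppose that $\epsilon\le\nu^2/2$, or that $P$ is lazy and $\epsilon<2$. Suppose also that all square-summable relaxed trajectories satisfy $\|q\|^2\le AE_0$ for one constant $A$. Then every relaxed trajectory converges to zero exponentially.*

*Proof.* Use the state $\xi=(x,y-g)$. It lies in the fixed space $\mathbb R^{nd}\times\ker J$, and $\|\xi^k\|^2$ is uniformly comparable to $E_k$. We have $\|y^k\|\le L\|q^k\|/\epsilon$ and $\mu\|\bar x^k\|\le\|y^k\|+\|e^k\|$. With Lemma 1 for $\rho=1$, the hypothesis gives a constant $B>1$ such that

$$\sum_{k\ge l}\|\xi^k\|^2\le B\|\xi^l\|^2$$

for every square-summable trajectory and every $l$. The tail sums then contract by $1-1/B$ at each step. So there is a fixed $M$ with $\|\xi^M\|\le\frac14\|\xi^0\|$ for all such trajectories.

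For $\theta\in[0,1]$, let $\mathcal C_\theta$ be the class of relaxed systems with $\delta$ replaced by $\theta\delta$. In $\mathcal C_0$ the average is multiplied by $1-\epsilon$ at each step. Every other mode has characteristic polynomial $(z-p)^2+\epsilon p^2(z-1)$. This polynomial is positive at $z=\pm1$ and its constant term has modulus below one, so it is Schur stable.

Suppose all trajectories of $\mathcal C_\theta$ are square-summable, and take a system in $\mathcal C_{\theta'}$ with $\theta<\theta'\le1$. Shrinking $\nabla F-\mathrm{id}$ and $H^k-I$ by the factor $\theta/\theta'$ gives a system in $\mathcal C_\theta$. The one-step maps of the two systems fix zero, are uniformly Lipschitz, and differ at $\xi$ by at most a fixed multiple of $(\theta'-\theta)\|\xi\|$.

Hence $\|\xi^M\|\le\frac12\|\xi^0\|$ throughout $\mathcal C_{\theta'}$, provided $\theta'-\theta$ is below a positive number independent of $\theta$. All trajectories of $\mathcal C_{\theta'}$ then decay exponentially. Finitely many such steps reach $\theta=1$. ∎

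Fix a square-summable relaxed trajectory. Let $\mathcal R$ denote any quantity bounded by $A'\sqrt{E_0}(\|q\|+\sqrt{E_0})$, where $A'$ depends only on $\kappa,\epsilon,P$. By Lemma 4 it suffices to show that $\|q\|^2\le\mathcal R$.

On an eigenspace with $p\ne0$, put $\lambda=(1-p)/p$. Up to initial-condition terms, which are bounded by a $P$-dependent multiple of $\sqrt{E_0}$, the transform of (2) is

$$\hat q=-z(s+\lambda)\hat x,\qquad\hat y=\frac{s}{s+\lambda}\hat g.\tag{7}$$

Define $Q_p=z(s+\lambda)^2/(\epsilon s)$. When (7) holds exactly,

$$\|\hat q\|^2=\epsilon|s||Q_p|\|\hat x\|^2,\qquad\|\epsilon\hat y-\hat q\|^2=\frac{\epsilon|s|}{|Q_p|}\|\hat g+Q_p\hat x\|^2 .$$

Suppose that, for some $\delta'\in(0,1)$ and some $c,r$ depending only on $\omega$,

$$|c+Q_p|\ge r+\delta'|Q_p|\qquad\text{for all }p\in(0,1],\ \omega\in(0,\pi].\tag{8}$$

Put $S=\|\epsilon\hat y-\hat q\|^2-\delta'^2\|\hat q\|^2$. Apply $a^2-b^2\ge2b(a-b)$ to both $S$ and $W$, and then use the triangle inequality. On each mode with $p>0$ this gives

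$$S+\epsilon\delta'W\ge2\epsilon\delta'|s|\|\hat x\|\Big(\|\hat g+Q_p\hat x\|+\|\hat g-c\hat x\|-(r+\delta'|Q_p|)\|\hat x\|\Big)\ge0 .$$

Restoring the initial-condition terms changes $\operatorname{av}S$ by $\mathcal R$ and leaves $W$ unchanged. For the full vectors, (6) gives $\operatorname{av}S\le-(\delta'^2-\delta^2)\|q\|^2$. Writing $S_-,W_-$ for the contributions of the modes $p\le0$, we conclude that

$$(\delta'^2-\delta^2)\|q\|^2\le\epsilon\delta'\operatorname{av}W-\operatorname{av}(S_-+\epsilon\delta'W_-)+\mathcal R.\tag{9}$$

**The case $\kappa<\kappa^\star$.** Take $c,r$ from Lemma 2 at $u=\omega/\epsilon$. We first verify (8).

For $p>0$ we have $|s+\lambda|\ge|s|$, so $|Q_p|\ge2u/\pi$. Meanwhile $|c|+r\le2\cosh\beta=O(u^\sigma)$ as $u\to\infty$. Since $\sigma<1$, (8) holds with $\delta'=\delta_\star$ whenever $u$ exceeds an absolute constant $u_1$.

For $u\le u_1$, compare $Q_p$ with $Q(u,\lambda/\omega)=(\mathrm j\omega+\lambda)^2/(\epsilon\mathrm j\omega)$. Uniformly in $\lambda\ge0$,

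$$\frac{Q(u,\lambda/\omega)}{Q_p}=\frac{s}{z\,\mathrm j\omega}\Big(\frac{\mathrm j\omega+\lambda}{s+\lambda}\Big)^2=1+O(\omega),$$

and $\omega\le u_1\epsilon$. Thus (4) implies (8) with $\delta'=\delta_\star-C\epsilon$, once $\epsilon$ is below an absolute constant.

For the remaining modes, the inequalities $r\le|c|\le r/\delta_\star$ give

$$S_-\ge-2\epsilon\|\Pi_-\hat y\|\|\hat q\|,\qquad W_-\ge-C\|\Pi_-\hat x\|\|s\hat g\|.$$

Also $\operatorname{av}\|s\hat g\|^2\le L^2\operatorname{av}\|s\hat x\|^2$ and $\operatorname{av}\|s\hat x\|^2=\|\Delta x\|^2+\|x^0\|^2$. Inserting Lemmas 1 and 3 into (9) yields

$$\big(\delta_\star^2-\delta^2-C\epsilon/\nu^2\big)\|q\|^2\le\mathcal R .$$

Since $\delta_\star-\delta\ge(\kappa^\star-\kappa)/98$, the coefficient is positive for $\epsilon\le c_0(\kappa^\star-\kappa)\nu^2$ with a small absolute $c_0$. Lemma 4 gives the first claim of (b).

**The case $\kappa\le3$ with $P$ lazy.** Let $\epsilon<2/\kappa$ and $T=1/Q_p=\epsilon T_1$, where $T_1=p^2(z-1)/(z-p)^2$. With $p'=p(2-p)$,

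$$1+T_1=\frac{z(z-p')}{(z-p)^2},\qquad|z-p'|^2\ge p'|z-1|^2\ge p^4|z-1|^2 .$$

So $|1+T_1|\ge|T_1|$, which means $\operatorname{Re}T\ge-\epsilon/2>-1/\kappa$.

We claim that $|1+T|>\delta(1+|T|)$ on the half-plane $\operatorname{Re}T\ge-\epsilon/2$. For $|T|<1/\kappa$ this follows from $|1+T|\ge1-|T|$. For $\varrho=|T|\ge1/\kappa$,

$$|1+T|^2-\delta^2(1+\varrho)^2>1-2/\kappa+\varrho^2-\delta^2(1+\varrho)^2 .$$

The right side is convex in $\varrho$ and vanishes at $\varrho=1/\kappa$. Its derivative there is $2(3-\kappa)/(\kappa+1)\ge0$, which proves the claim.

The ratio $|1+T|/(1+|T|)$ tends to one at infinity. By compactness, (8) holds with $c=1$ and $r=\delta'$ for some $\delta'\in(\delta,1)$.

Now use the Fourier series

$$|s|=\frac4\pi\sum_{\tau\ge1}\frac{|1-z^{-\tau}|^2}{4\tau^2-1}.$$

Since $\nabla F-\mathrm{id}$ is $\delta$-Lipschitz, Parseval's identity applied to each term gives $\operatorname{av}W\le0$. On the kernel of $P$, the vectors $x^k$ and $y^k$ vanish for $k\ge1$, so $\operatorname{av}(S_-+\epsilon\delta'W_-)\ge-\mathcal R$. Thus (9) and Lemma 4 give $\bar\epsilon\ge2/\kappa$. The reverse inequality is part of (c). ∎

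### Proof of parts (c) and (d)

We construct periodic solutions of (2) with freely chosen matrices $H_i^k$. The next lemma turns them into actual runs of the algorithm, including its prescribed initialization.

**Lemma 5 (Realization).** *Let all matrices below be symmetric with spectrum in $(\mu,L)$.*

*(i) Given $A$, finitely many distinct points, and a matrix at each point, there is a $C^\infty$ function with gradient $Ax$ and the given Hessian at each of these points $x$. It equals $\frac12x^TAx$ outside arbitrarily small balls around them, and its Hessian spectrum stays in a compact subset of $(\mu,L)$.*

*(ii) Let $0<\epsilon<2$. Suppose that (2) has a periodic solution with non-constant $x^k$, with $g_i^k=A_ix_i^k$, and with $H^k=\operatorname{diag}(H_i^k)$, where $H_i^k$ depends only on $i$ and $x_i^k$. Then Network-GIANT with step-size $\epsilon$ fails to converge for some $C^\infty$ costs on $\mathbb R^{d+1}$ satisfying Assumption 1.*

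*Proof.* (i) Let $\psi$ be a smooth cutoff with values in $[0,1]$, equal to one on $[0,\frac12]$ and to zero on $[1,\infty)$. Consider a point $x_0$ with prescribed Hessian $H$. Put $v=x-x_0$ and $\psi_\alpha=\psi((\|v\|/r_0)^\alpha)$, and add $\frac12\psi_\alpha v^T(H-A)v$ to the quadratic.

We have $\|v\|\|\nabla\psi_\alpha\|+\|v\|^2\|\nabla^2\psi_\alpha\|=O(\alpha)$. The new Hessian is therefore $(1-\psi_\alpha)A+\psi_\alpha H+O(\alpha)$. Choose $r_0$ so that the balls are disjoint, and then take $\alpha$ small.

(ii) By (i), there are costs $\varphi_i$ with the required gradients and Hessians along the orbit. It remains to enter the orbit from a valid initialization.

Since $J(y^0-g^0)=0$, there is $G$ with $(P-I)G=y^0-g^0$. By Brouwer's theorem, there are points $X_i$ with

$$X_i=x_i^0-q_i^0+\epsilon\nabla^2\varphi_i(X_i)^{-1}(PG)_i ,$$

because the right side is a bounded continuous function of $X_i$. Fix $m\in(\mu,L)$ and a large number $D$, and put $R=(1-|1-\epsilon|)D/2$. On $\mathbb R^d\times\mathbb R$, define

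$$f_i(x,\zeta)=\varphi_i(x)+\frac m2\zeta^2+\psi\Big(\frac{\|(x-X_i,\zeta-D)\|}{R}\Big)\langle G_i-\nabla\varphi_i(X_i),x-X_i\rangle .$$

The last term has Hessian $O(1/R)$, so Assumption 1 holds for large $D$.

Start the agents at $(X_i,D)$. There the gradients are $(G_i,mD)$ and the last term has zero Hessian. The last coordinate of the iterates is $(1-\epsilon)^kD$, so they never return to the support of the cutoff. After one step, the first $d$ coordinates of the iterates and of the trackers are

$$P(x^0-q^0)=x^1,\qquad P(PG+g^1-G)=y^1 .$$

From then on they follow the periodic orbit. ∎

For $|z|=1$ and $z\ne1$, sequences proportional to $z^k$ in an eigenspace of $P$ satisfy the first, second and fourth relations of (2) whenever their amplitudes satisfy (7).

**Cycles of period two.** Take $\mu<b<a<L$, $d=1$, $A_i=a$ and $H_i^k=b$. Let $x^k=(-1)^k\phi$, where $\phi$ is an eigenvector of $P$ with eigenvalue $p\neq0$. By (7) with $z=-1$, the remaining relation $bq^k=\epsilon y^k$ holds for

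$$\epsilon=\frac ba\cdot\frac{(1+p)^2}{2p^2}.$$

Apply Lemma 5 and let $b/a\downarrow1/\kappa$. The choice $p=1$ gives $\bar\epsilon\le2/\kappa$. If $\nu\le1/2$, the choice $p=\nu-1$ gives $\bar\epsilon\le2\nu^2/\kappa$. Together these prove the first claim of (c).

**Slow cycles.** Fix $\kappa'$ with $\kappa^\star<\kappa'<\min\{\kappa,13\}$, and put $\delta'=(\kappa'-1)/(\kappa'+1)>\delta_\star$. Let $P$ be transitive with $\gamma\le1/2$, and let $p=1-\gamma$.

The spectral projector of $p$ has constant diagonal, by transitivity. After a common rescaling, the rows of an orthonormal eigenbasis are therefore unit vectors $\phi_i\in\mathbb R^{n'}$ with $\sum_lp_{il}\phi_l=p\phi_i$. With the data of Lemma 2, define in $\mathbb C^{1+n'}\cong\mathbb R^{2+2n'}$

$$X_i=(\sqrt{\pi_0},\sqrt{\pi_1}\,\phi_i),\qquad G_i=(a_0\sqrt{\pi_0},a_1\sqrt{\pi_1}\,\phi_i).$$

By (5), $X_i^*G_i$ is real and $\|G_i-X_i\|=\delta_\star\|X_i\|$. A Householder reflection, or the identity, thus maps $X_i$ to $(G_i-X_i)/\delta_\star$. So there is a Hermitian $A_i$ with $\|A_i-I\|\le\delta_\star$ and $A_iX_i=G_i$.

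Put

$$\lambda=\frac{1-p}p,\qquad M=\Big\lceil\frac{2\pi t_\star}\lambda\Big\rceil,\qquad\omega=\frac{2\pi}M,\qquad\epsilon_0=\frac{\omega}{u_\star}\le\frac{\lambda}{u_\star t_\star}.$$

With $z=e^{\mathrm j\omega}$, let $x_i^k=z^kX_i$ and $g_i^k=z^kG_i=A_ix_i^k$. Define $q^k$ and $y^k$ by (7), using the eigenvalue $1$ in the first block and $p$ in the second.

With step-size $\epsilon_0$, the two blocks satisfy

$$\epsilon_0y-q=-(1+a_0/Q_1)\,q\qquad\text{and}\qquad\epsilon_0y-q=-(1+a_1/Q_p)\,q,$$

respectively. As $\gamma\to0$, we have $Q_1\to Q^{(0)}$ and $Q_p\to Q^{(1)}$. By (5), it follows that $\|\epsilon_0y_i^k-q_i^k\|\le\delta'\|q_i^k\|$ once $\gamma$ is below a threshold depending only on $\kappa'$. Scaled real reflections then give symmetric $M$-periodic matrices $H_i^k$ with $\|H_i^k-I\|\le\delta'$ and $H_i^kq_i^k=\epsilon_0y_i^k$. Each agent visits $M$ distinct points.

For $\theta\in(\kappa'/\kappa,1]$, replacing $H_i^k$ by $\theta H_i^k$ and $\epsilon_0$ by $\theta\epsilon_0$ preserves the orbit. All spectra now lie in $[\theta(1-\delta'),1+\delta']$, whose endpoint ratio is below $\kappa$. A common rescaling of the matrices, gradients and trackers puts the spectra inside $(\mu,L)$. Applying Lemma 5 and letting $\theta\downarrow\kappa'/\kappa$ gives

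$$\bar\epsilon\le\frac{\kappa'}{u_\star t_\star}\cdot\frac{\gamma}{(1-\gamma)\kappa}\le\frac{C\gamma}{\kappa}.\tag{10}$$

Together with $\bar\epsilon\le8\nu^2/\kappa$, this gives $\bar\epsilon\le C\chi/\kappa$. For $\kappa\ge13$ one fixed $\kappa'$ can be used, so the threshold on $\gamma$ is absolute. Larger values of $\gamma$ are then covered by $\bar\epsilon\le2/\kappa$. This proves (c).

**The rate.** Choose $\mu<a<b<L$ with $b/a=\kappa'$. By Lemma 5(i), there is a scalar cost minimized at zero with derivative $ax$ and second derivative $b$ at the points $x=(1-\epsilon/\kappa')^k$, $0\le k\le K$. Give this cost to every agent and start them all at $1$. Then $x_i^k=(1-\epsilon/\kappa')^k$ and $y_i^k=ax_i^k$ for $k\le K$. This proves (d) and completes the proof of Theorem 2. ∎

*Remark 2.* Part (a) also holds for the variant $x^{k+1}=Px^k-q^k$, $y^{k+1}=Py^k+\Delta g^k$ studied in [3], with $4$ replaced by $6$. The filter $\mathcal G$ becomes $1/(z-p)$, and the only change in the table is that the entry $1$ becomes $20/9$. The constant $10/3$ in Lemma 1 becomes $\sqrt{19}$, and the descent argument closes with $\theta=3\epsilon\kappa/\chi$. Since $\chi\ge(1-\bar p)^2$, the range $\epsilon<\chi/(6\kappa)$ contains (1) for all parameter values.

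*Remark 3.* Network-GIANT is invariant under linear changes of variables. The step-size bounds therefore hold if $\mu B\preceq\nabla^2f_i\preceq LB$ for any fixed $B\succ0$. In this sense $\kappa$ measures how much the Hessians vary, and part (b) also applies to badly scaled problems. For instance, the undamped step $\epsilon=1$ converges globally on every lazy network when $\kappa<2$, and can fail on every network when $\kappa>2$.

*Remark 4.* Replacing $f_i(x)$ by $R^2f_i(x/R)$ dilates the trajectories and divides the third derivatives by $R$. Parts (c) and (d) thus remain valid under any prescribed positive Lipschitz constant for the Hessians.

## V. Numerical Analysis

This section evaluates the formulas above. It reports no simulations, and the proofs do not use these rounded values.

Solving $\Gamma(\kappa)=0$ gives the following critical configuration.

| $\kappa^\star$ | $\delta_\star$ | $u_\star$ | $t_\star$ | $\sigma$ | $a_0$ | $a_1$ | $\pi_0$ |
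|---|---|---|---|---|---|---|---|
| $12.67$ | $0.854$ | $0.486$ | $2.48$ | $0.38$ | $0.30-0.19\mathrm j$ | $0.15+1.00\mathrm j$ | $0.84$ |

In particular $\kappa^\star/(u_\star t_\star)\approx10.5$. For $\kappa>\kappa^\star$ and a lazy transitive network with a sufficiently small gap, part (a) and (10) place $\bar\epsilon$ between $0.25\,\gamma/\kappa$ and about $10.6\,\gamma/\kappa$.

For a comparison with earlier work, take $\kappa=100$ and a lazy network with $\gamma=0.01$. Bound (1) allows step-sizes up to about $2.5\cdot10^{-12}$. Remark 2 allows about $1.7\cdot10^{-5}$ for the same recursion.

## VI. Conclusions

Network-GIANT converges globally and exponentially for all step-sizes below $\chi/(4\kappa)$. Its worst-case cost with the best safe step-size is of order $\kappa^2/\chi$ iterations per digit. The spectral gap does not restrict the step-size when $\kappa<\kappa^\star$, and it does when $\kappa>\kappa^\star$.

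Three questions remain open. The boundary case $\kappa=\kappa^\star$ is not decided. The continuation argument gives no explicit rate for the large step-sizes of part (b). Finally, the slow cycles are built on transitive networks, so particular irregular networks may allow larger step-sizes.
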